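# How far the spectral large deviation bound can be improved for a given Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kahale bounded the probability that a finite reversible Markov chain spends too much time in a set, in terms of the spectral gap. He proved the exponent optimal for a special class of chains and asked about other chains. We show that every irreducible reversible chain with gap at most 1/2 has a set on which his exponent, computed with twice the gap, gives an asymptotic lower bound. One set works for all thresholds, and the factor 2 is optimal. For gaps tending to zero we also find the exact limit of improvement: an explicit rate function that some chains achieve on all sets and thresholds, and that every chain fails to exceed on some set.

## 1 Introduction

Consider an irreducible reversible Markov chain $X_1,X_2,\dots$ on a finite set $V$, $|V|\ge2$, with transition matrix $P$ and stationary distribution $\pi$. Write $\lambda_1$ for its second largest eigenvalue and $\gamma=1-\lambda_1$ for its gap. Given a nonempty proper subset $A$, put $p=\pi(A)$, and let $S_l$ count the visits to $A$ in the first $l$ steps. Kahale [8], improving on Gillman [5], proved that if $\lambda_1\ge0$ and $p<\tau<1$, then
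$$\Pr[S_l\ge\tau l]\le C\,\alpha(p,\tau,\gamma)^l ,\tag{1}$$
where $C$ does not depend on $l$. The base $\alpha(p,\tau,g)<1$ is the exact one for the two-state chain with gap $g$ and stationary weights $p$ and $1-p$.

Thus Eq. 1 is optimal for that chain. The extensions of Eq. 1 in [4, 9, 13] are shown to be sharp by the same example. Kahale closes his paper by asking whether the bound is tight for the chains met in applications, or whether an analysis adapted to them could do better. The true decay rate of a given chain and set has a well-known expression as a Legendre transform [3, 11], but that expression does not say how far it is from Eq. 1.

We answer the question for bounds that, like Eq. 1, are to hold for all sets. These are the bounds needed when an adversary chooses the set. Our results are as follows.

* If $\gamma\le1/2$, there is a set $A$ with $p\le1/2$ such that, for every $\tau\in(p,1)$,
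$$\alpha(p,\tau,2\gamma)\le\lim_{l\to\infty}\Pr[S_l\ge\tau l]^{1/l}\le\alpha(p,\tau,\gamma)$$
(Theorem 3.1). No constant below 2 will do (Corollary 5.3).
* We define an explicit function $\Psi(p,\tau)$. If $\gamma\le1/25$, there is a set, of measure at least $1/2$, whose decay rate is at most $(1+5\sqrt\gamma)\gamma\Psi(p,\tau)$ at every threshold. Its complement obeys the corresponding bound as long as the odds $\tau/(1-\tau)$ are at most 16 times its stationary odds (Theorem 4.2).
* There are chains with $\gamma\to0$ in which every set has decay rate at least $(1-o(1))\gamma\Psi(p,\tau)$, uniformly in the set and the threshold (Theorem 5.1).

So the two-state chain is the least favorable chain for a given gap, and those of Theorem 5.1 are, in the sense just described, asymptotically the most favorable. The set in our lower bounds depends on the chain, and its measure cannot be prescribed.

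The closest earlier results also look for sets that witness the gap of an arbitrary chain. Cheeger's inequality [14] does so with a quadratic loss. Miller, Walkington and Wang [10] determine the gap within a factor 4 from the effective resistance between two sets; see also Schild [15]. Hermon [7] determines it within an absolute constant from stationary hitting times, and gives a variant of Cheeger's inequality with indicator test functions. At the endpoint $\tau=1$ there is a classical fact: the restriction of $P$ to the set where a second eigenvector is positive has largest eigenvalue at least $\lambda_1$. To our knowledge, these works do not compare the whole rate function of a set with Eq. 1, or identify the extremal rate function.

Our set is the level set of a second eigenvector that is best correlated with that eigenvector. As in [10], we use the eigenvector to reduce the chain to a path. The new step is to observe that the integrated quantile function of the eigenvector lies below a semicircle and touches it at the chosen level. This compares the two sides of the cut, in the convex order, with a single solvable model. The test functions are of the kind used for Hardy's inequality [6, 12].

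Section 2 expresses the decay rate through quadratic forms. Section 3 proves the factor 2 bound, and Section 4 derives the bound involving $\Psi$. Section 5 constructs the chains that match both.

## 2 Preliminaries

Throughout, $B=V\setminus A$, $q=1-p$ and $d=q-p$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the scalar product and norm of $L^2(\pi)$, and let $\|u\|_A^2=\sum_{v\in A}\pi(v)u(v)^2$. The Dirichlet form is
$$\mathcal E(u)=\langle u,(I-P)u\rangle=\sum_{\{v,w\}}\pi(v)P(v,w)\,(u(v)-u(w))^2 .$$
Let $D_\theta$ be the diagonal matrix with entries $e^\theta$ on $A$ and $1$ on $B$, and let $\lambda_0(D_\theta P)$ be the largest eigenvalue of $D_\theta P$. For $p<\tau<1$, the *decay rate* is
$$R_A(\tau)=\sup_{\theta>0}\big(\theta\tau-\ln\lambda_0(D_\theta P)\big).$$

By [3, Theorem 3.1.2], from any initial state $S_l/l$ satisfies a large deviation principle whose rate function is this supremum taken over all real $\theta$. That function is convex and vanishes at $p$, so it equals $R_A$ on $(p,1)$ and is nondecreasing there. If $R_A$ is finite on $(p,1)$, it is also continuous there. In that case, for any initial distribution,
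$$\lim_{l\to\infty}\Pr[S_l\ge\tau l]^{1/l}=e^{-R_A(\tau)}.\tag{2}$$

Call a pair $(x,z)$ of positive numbers *admissible* for $A$ if
$$\mathcal E(u)\ge\gamma\big(x\|u\|_A^2-z\|u\|_B^2\big)\qquad\text{for all }u.$$

**Lemma 2.1** *The number $e^{-R_A(\tau)}$ is the infimum of $(1-\gamma x)^\tau(1+\gamma z)^{1-\tau}$ over the admissible pairs with $\gamma x<1$. For each such pair and each initial distribution $\sigma$,*
$$\Pr[S_l\ge\tau l]\le\frac{\|\sigma/\pi\|}{1-\gamma x}\Big((1-\gamma x)^\tau(1+\gamma z)^{1-\tau}\Big)^l .$$

**Proof** Change variables by $\mu=1+\gamma z$ and $\mu e^{-\theta}=1-\gamma x$. Then $\mu e^{-\theta\tau}=(1-\gamma x)^\tau(1+\gamma z)^{1-\tau}$. The matrix $D_\theta P$ is similar to the self-adjoint operator $D_\theta^{1/2}PD_\theta^{1/2}$. Hence $\lambda_0(D_\theta P)\le\mu$ if and only if $\langle u,Pu\rangle\le\mu\langle u,D_\theta^{-1}u\rangle$ for all $u$, which is admissibility.

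For $\theta>0$, the Perron–Frobenius theorem gives $1<\lambda_0(D_\theta P)<e^\theta$. So the choice $\mu=\lambda_0(D_\theta P)$ corresponds to positive $x$ and $z$, and the first claim follows. The second follows from Markov's inequality and the bound $\mathrm E[e^{\theta S_l}]\le e^\theta\|\sigma/\pi\|\,\lambda_0(D_\theta P)^{l-1}$ of [8, Lemma 3.2]. $\Box$

For $0<g\le1$, the base in [8, Theorem 3.1] is
$$\alpha(p,\tau,g)=\min_{\mu\ge1}\ \mu\left(\frac{(1-gq)\mu-(1-g)}{\mu^2-(1-gp)\mu}\right)^{\tau}.$$
The substitution $Z=\mu-1$, $X=gqZ/(Z+gp)$ puts it in the form
$$\alpha(p,\tau,g)=\min\Big\{(1-X)^\tau(1+Z)^{1-\tau}:\ X,Z>0,\ \frac qX-\frac pZ\ge\frac1g\Big\}.\tag{3}$$

## 3 Proof of the main result

Let $\phi$ be an eigenvector of $P$ with eigenvalue $\lambda_1$. Among the nonempty proper sets $U=\{\phi\ge y\}$, choose one that maximizes
$$\frac{\langle\phi,\chi_U\rangle}{\sqrt{\pi(U)(1-\pi(U))}},$$
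where $\chi_U$ is the indicator of $U$. We call a set obtained in this way *principal*. Replacing $\phi$ by $-\phi$ shows that the complement of a principal set is principal. Hence every chain has a principal set of measure at most $1/2$.

**Theorem 3.1** *Suppose that $\gamma\le1/2$, and let $A$ be a principal set with $p\le1/2$. For every $\tau\in(p,1)$ and every initial distribution,*
$$\alpha(p,\tau,2\gamma)\le\lim_{l\to\infty}\Pr[S_l\ge\tau l]^{1/l}\le\alpha(p,\tau,\gamma).$$

We deduce this from a finer statement. Define the nondecreasing function
$$h(x)=\frac1{1+\sqrt{1-x}}\quad(x\le1),\qquad h(x)=1\quad(x\ge1).$$
Let $\Gamma_p$ be the set of pairs of positive numbers $(x,z)$ such that
$$\frac qx-\frac pz\ge\frac{h(x)+h(-z)}2.\tag{4}$$
For $0<x\le1$ and $z>0$, write $k=\sqrt{1-x}$ and $t=\sqrt{1+z}$. Since $h(x)=(1-k)/x$ and $h(-z)=(t-1)/z$,
$$\frac qx-\frac{h(x)}2=\frac{k+d}{2x},\qquad \frac pz+\frac{h(-z)}2=\frac{t-d}{2z}.\tag{5}$$

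**Theorem 3.2** *For any gap, and any principal set $A$, every pair admissible for $A$ lies in $\Gamma_p$.*

The proof takes four lemmas. The first reduces the chain to a path, and the second is the convex comparison. The last two treat the two sides of the cut.

Let $y_1>\dots>y_N$ be the values of $\phi$. Put $V_j=\{\phi=y_j\}$, $m_j=\pi(\phi\ge y_j)$ and $m_0=0$, and call $(m_{j-1},m_j)$ the $j$th cell. Let $F$ be the continuous function on $[0,1]$ with $F(0)=0$ and slope $y_j$ on the $j$th cell. Since $\phi$ has mean zero, $F(1)=0$ and $F>0$ on $(0,1)$. Set
$$r_j=\frac{y_j-y_{j+1}}{F(m_j)},\qquad1\le j<N.$$

**Lemma 3.3** *If $u$ takes the value $u_j$ on $V_j$ for each $j$, then $\mathcal E(u)\le\gamma\sum_{j<N}(u_j-u_{j+1})^2/r_j$.*

**Proof** For $a<b$, the Cauchy–Schwarz inequality gives
$$(u_a-u_b)^2\le(y_a-y_b)\sum_{j=a}^{b-1}\frac{(u_j-u_{j+1})^2}{y_j-y_{j+1}}.$$
Insert this in $\mathcal E(u)$. With $U=\{\phi\ge y_j\}$, the coefficient of the $j$th fraction is
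$$\sum_{v\in U,\ w\notin U}\pi(v)P(v,w)(\phi(v)-\phi(w))=\langle\chi_U,(I-P)\phi\rangle=\gamma F(m_j).\qquad\Box$$

The model for our comparison is given by the functions
$$\omega(m)=\frac1{4m^2(1-m)^2},\qquad G_a(m)=m^{(1+a)/2}(1-m)^{(1-a)/2},$$
which satisfy
$$\frac{G_a'}{G_a}=\frac{a+1-2m}{2m(1-m)},\qquad G_a''=(a^2-1)\,\omega G_a,\qquad G_a^2=G_0G_{2a}.\tag{6}$$

Let $A=\{\phi\ge y_s\}$ be the principal set, so that $p=m_s$. Scale $\phi$ so that $F(p)=\sqrt{pq}$. The choice of $A$ means that $F\le G_0$ at every $m_j$. As $G_0$ is concave,
$$F\le G_0\ \text{ on }[0,1],\qquad F(p)=G_0(p).\tag{7}$$
In particular, $y_*=G_0'(p)=d/(2\sqrt{pq})$ lies between $y_{s+1}$ and $y_s$. We may therefore split $\sum_jr_j\delta_{m_j}$ into two nonnegative measures,
$$\nu^-=\sum_{j<s}r_j\delta_{m_j}+\frac{y_s-y_*}{F(p)}\,\delta_p,\qquad\nu^+=\frac{y_*-y_{s+1}}{F(p)}\,\delta_p+\sum_{s<j<N}r_j\delta_{m_j}.$$
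Integrals written without a measure are Lebesgue integrals. If $g$ is absolutely continuous on $[0,p]$ and $g(0)=0$, summation by parts gives
$$\int gF\,d\nu^-=\int_0^pg'F'-y_*g(p).\tag{8}$$

**Lemma 3.4** *Let $g\ge0$ be continuous on $[0,p]$, with $g(0)=0$ and a finite left derivative at $p$. If $g$ is convex, then*
$$\int gF\,d\nu^-\ge\int_0^pg\,G_0\,\omega .$$
*If $g$ is concave, the reverse inequality holds. The mirror statements hold for $\nu^+$ on $[p,1]$, with $g(1)=0$.*

**Proof** First take $g(m)=(m-a)_+$ with $0\le a<p$. By Eq. 8, the left side is $F(p)-F(a)-y_*(p-a)$. Since $G_0\omega=-G_0''$, the right side is $G_0(p)-G_0(a)-y_*(p-a)$. The inequality follows from Eq. 7, with equality when $a=0$.

A convex $g$ is a nonnegative mixture of these functions. A concave $g$ is a real multiple of $m$ plus a nonnegative mixture of the functions $\min(m,a)=m-(m-a)_+$. Both claims follow by integration. The statements on $[p,1]$ follow on replacing $\phi$ by $-\phi$. $\Box$

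**Lemma 3.5** *For every $x>0$ there is an absolutely continuous $H$ on $[0,p]$, with $H(0)=0$ and $H(p)=\sqrt{pq}$, such that*
$$\frac1x\int_0^pH'^2-\int H^2d\nu^-\le\frac qx-\frac{h(x)}2 .$$

**Proof** If $x\ge1$, take $H=F$. Eq. 8 gives $\int_0^pF'^2-\int F^2d\nu^-=d/2$, and $\int_0^pF'^2\ge F(p)^2/p=q$. The left side is therefore at most $d/2-(1-1/x)q=q/x-1/2$.

Now let $x=1-k^2$ with $0<k<1$. By Eq. 5 and scaling, it is enough to find $H$ with $H(0)=0$, $H(p)>0$ and
$$\int_0^pH'^2-x\int H^2d\nu^-\le\frac{k+d}{2pq}\,H(p)^2.\tag{9}$$

If $k\ge1/2$, take $H=G_k$. The function $G_{2k}$ is convex, so Eq. 7 and Lemma 3.4 give
$$\int H^2d\nu^-\ge\int G_{2k}F\,d\nu^-\ge\int_0^pH^2\omega.$$
As $H''=-x\omega H$, the left side of Eq. 9 is at most $\int_0^p(HH')'=H(p)H'(p)$. By Eq. 6 this equals the right side.

If $k<1/2$, take $H=FQ$, where $Q=G_k/G_0=(m/(1-m))^{k/2}$. We have $Q'^2=k^2\omega Q^2$, and so $H'^2=(FQ^2)'F'+k^2\omega H^2$. Eq. 8 with $g=FQ^2$ shows that the left side of Eq. 9 equals
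$$\frac d2\,Q(p)^2+k^2\Big(\int H^2d\nu^-+\int_0^pH^2\omega\Big).$$
Here $H^2\le G_{2k}F\le G_k^2$ by Eq. 7, and $G_{2k}$ is now concave. Using Lemma 3.4 for the first integral, we see that each of the two is at most
$$\int_0^pG_k^2\,\omega=\int_0^p\frac{(Q^2)'}{4k}=\frac{Q(p)^2}{4k}.$$
The total is at most $(k+d)Q(p)^2/2$. Since $H(p)^2=pq\,Q(p)^2$, this is Eq. 9. $\Box$

**Lemma 3.6** *Let $K\ge0$ be convex and piecewise linear on $[p,1]$, with $K(p)=\sqrt{pq}$ and $K(1)=0$. For every $z>0$,*
$$\frac1z\int_p^1K'^2+\int K^2d\nu^+\ge\frac pz+\frac{h(-z)}2 .$$

**Proof** On $a\ge0$, $b>0$, the function $a^2/b$ is jointly convex, nondecreasing in $a$ and nonincreasing in $b$. Hence $K^2/G_0$ is convex, and it tends to $0$ at $1$. By Eq. 7 and Lemma 3.4,
$$\int K^2d\nu^+\ge\int\frac{K^2}{G_0}F\,d\nu^+\ge\int_p^1K^2\omega .$$
Let $\zeta=-G_{-t}'/G_{-t}$, where $t=\sqrt{1+z}$. Eq. 6 gives $\zeta^2-\zeta'=z\omega$, and therefore
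$$K'^2+z\omega K^2=(K'+\zeta K)^2-(\zeta K^2)'.$$
Since $\zeta K^2$ tends to $0$ at $1$, the integral of this expression over $[p,1]$ is at least $\zeta(p)\,pq=(t-d)/2$. Divide by $z$ and use Eq. 5. $\Box$

**Proof of Theorem 3.2** Let $(x,z)$ be admissible, and take $H$ from Lemma 3.5. Let $K$ minimize $z^{-1}\int_p^1K'^2+\int K^2d\nu^+$ among continuous functions that are linear on each cell and have $K(p)=\sqrt{pq}$ and $K(1)=0$. Replacing the values $K(m_j)$ by their absolute values does not increase this quantity, so we may assume $K\ge0$. If $K_j'$ denotes the slope on the $j$th cell, minimality gives
$$K'_{j+1}-K'_j=z\,r_jK(m_j),\qquad s<j<N.\tag{10}$$
Thus $K$ is convex, and Lemma 3.6 applies to it.

Extend $H$ to $[0,1]$ by setting $H=K$ on $[p,1]$. Put $u_j=-K_j'/z$ for $j>s$, and define $u_s,\dots,u_1$ in turn by
$$u_j-u_{j+1}=r_jH(m_j).$$
By Eq. 10, this relation holds for all $j<N$. We regard $u$ both as a function on $V$ and as a step function on the cells. Put
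$$T=\sum_{j<N}r_jH(m_j)^2,\qquad b=z\|u\|_B^2=\frac1z\int_p^1K'^2.$$
Summation by parts gives $T=\int_0^1uH'=\int_0^puH'-b$. Now use Lemma 3.3, admissibility, and the inequality $xu^2\ge2uH'-H'^2/x$:
$$T\ge\frac{\mathcal E(u)}\gamma\ge x\|u\|_A^2-b\ge2(T+b)-\frac1x\int_0^pH'^2-b.$$
Since $T=\int H^2d\nu^-+\int K^2d\nu^+$, this rearranges to
$$\frac1x\int_0^pH'^2-\int H^2d\nu^-\ \ge\ \frac1z\int_p^1K'^2+\int K^2d\nu^+ .$$
Lemmas 3.5 and 3.6 now give Eq. 4. $\Box$

**Proof of Theorem 3.1** We claim that every $(x,z)\in\Gamma_p$ satisfies $q/x-p/z\ge1/2$. This is clear if $h(x)+h(-z)\ge1$. Otherwise $x<1$ and $1/(1+k)+1/(1+t)<1$, that is, $kt>1$. Then $(1-x)(1+z)>1$, so $1/x-1/z>1$. The claim follows because $q\ge1/2\ge p$.

By Theorem 3.2, if $(x,z)$ is admissible, then $(\gamma x,\gamma z)$ is feasible in Eq. 3 with $g=2\gamma$. Lemma 2.1 gives $e^{-R_A(\tau)}\ge\alpha(p,\tau,2\gamma)>0$ for all $\tau\in(p,1)$. The existence of the limit and the lower bound follow from Eq. 2. The upper bound is Eq. 1. $\Box$

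## 4 Further bounds

We first put Theorem 3.1 in a more explicit form, and then use the full strength of Theorem 3.2. Let
$$J(p,\tau)=\Big(\sqrt{\tau q}-\sqrt{p(1-\tau)}\Big)^2,\qquad\kappa=\frac{\tau q}{p(1-\tau)}.$$
Thus $\kappa>1$ is the ratio of the odds of $\tau$ to those of $p$. A one-variable maximization shows that
$$J(p,\tau)=\max\Big\{\tau x-(1-\tau)z:\ x,z>0,\ \frac qx-\frac pz\ge1\Big\},\tag{11}$$
and that the maximizer has $x=q(1-\kappa^{-1/2})$. We also use the elementary inequalities
$$\tau X-(1-\tau)Z\le-\ln\big((1-X)^\tau(1+Z)^{1-\tau}\big)\le\frac{\tau X}{1-X}-\frac{(1-\tau)Z}{1+Z},\tag{12}$$
valid for $0<X<1$ and $Z>0$.

**Theorem 4.1** *If $\gamma<1/2$ and $A$ is a principal set with $p\le1/2$, then for all $\tau\in(p,1)$,*
$$\gamma J(p,\tau)\le R_A(\tau)\le\frac{2\gamma}{1-2\gamma}\,J(p,\tau).$$

The first inequality is [8, Theorem 4.1].

**Proof** Replacing $(X,Z)$ by $(X/(1-X),\,Z/(1+Z))$ decreases $q/X-p/Z$ by exactly $1$. Hence Eqs. 3, 11 and 12 give, for $0<g<1$,
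$$gJ(p,\tau)\le-\ln\alpha(p,\tau,g)\le\frac g{1-g}\,J(p,\tau).\tag{13}$$
Now apply Theorem 3.1. $\Box$

The extremal rate function is obtained by changing the constraint in Eq. 11:
$$\Psi(p,\tau)=\sup\{\tau x-(1-\tau)z:\ (x,z)\in\Gamma_p,\ x\le1\}.$$

**Theorem 4.2** *Suppose that $\gamma\le1/25$, and let $A$ be a principal set. Then*
$$R_A(\tau)\le(1+5\sqrt\gamma)\,\gamma\,\Psi(p,\tau)$$
*for all $\tau\in(p,1)$ if $p\ge1/2$, and for all $\tau\in(p,1)$ with $\kappa\le16$ if $p<1/2$.*

We need a stability property of $\Gamma_p$, which will be used again in Section 5.

**Lemma 4.3** *Let $(x,z)\in\Gamma_p$. Then $x<\max(1,2q)$. For $0<\delta\le1/25$, put*
$$x_\delta=\frac x{1-\delta x},\qquad z_\delta=\frac z{1+\delta z},\qquad\eta=5\sqrt\delta .$$
*The pair $(\tilde x,\tilde z)=(x_\delta,z_\delta)/(1+\eta)$ lies in $\Gamma_p$, and $\tilde x\le x$.*

**Proof** If $x\ge1$, Eq. 4 gives $q/x>1/2$. This proves the first claim.

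With $\delta'=(1+\eta)\delta\le2\delta$, we have
$$\frac1{\tilde x}=\frac{1+\eta}x-\delta',\qquad\frac1{\tilde z}=\frac{1+\eta}z+\delta'.$$
As $\eta/x>\eta/2\ge\delta'$, we get $0<\tilde x\le x$, and so $h(\tilde x)\le h(x)$. The function $a\mapsto h(-1/a)=\sqrt{a(1+a)}-a$ is concave, tends to $0$ at $0$, and is at most $\sqrt a$. Hence $h(-\tilde z)\le(1+\eta)h(-z)+\sqrt{\delta'}$. Since $h(x)\ge1/2$, Eq. 4 gives
$$\frac q{\tilde x}-\frac p{\tilde z}-\frac{h(\tilde x)+h(-\tilde z)}2\ \ge\ \frac\eta4-\delta'-\frac{\sqrt{\delta'}}2\ \ge\ \Big(\frac54-\frac25-\frac1{\sqrt2}\Big)\sqrt\delta>0.\qquad\Box$$

**Proof of Theorem 4.2** Combine Lemma 2.1, Theorem 3.2, the right half of Eq. 12, and Lemma 4.3 with $\delta=\gamma$. This gives
$$R_A(\tau)\le(1+5\sqrt\gamma)\,\gamma\sup_{(x,z)\in\Gamma_p}\big(\tau x-(1-\tau)z\big).$$
It remains to discard the pairs with $x>1$. If $p\ge1/2$ there are none, by Lemma 4.3.

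Let $p<1/2$. A pair with $x\ge1$ lies in $\Gamma_p$ exactly when
$$x\le\Lambda(z):=q\Big(\frac12+\frac pz+\frac1{2(1+\sqrt{1+z})}\Big)^{-1}.$$
The function $\Lambda$ is increasing. It is also concave, being a multiple of the harmonic mean of three positive concave functions. At $z_0=4pq/d^2$ we have $\sqrt{1+z_0}=1/d$, which gives
$$\Lambda(z_0)=1,\qquad\Lambda'(z_0)=\frac{d^3}{16pq^2}\le\frac q{16p}.$$
So such a pair has $z\ge z_0$ and $x\le1+q(z-z_0)/(16p)$. If $\kappa\le16$, it follows that $\tau x-(1-\tau)z\le\tau-(1-\tau)z_0$. This is at most $\Psi(p,\tau)$, because $(1,z_0)\in\Gamma_p$. $\Box$

For $p=1/2$, Eq. 4 reduces to $1/x-1/z\ge1$, and
$$\Psi(1/2,\tau)=2J(1/2,\tau)=1-2\sqrt{\tau(1-\tau)}.$$
In general $\Psi$ is not a constant multiple of $J$. For fixed $\beta>1$ and $p\to0$,
$$\frac{\Psi(p,\beta p)}p\to\max_{0\le k\le1}\Big(\beta(1-k^2)-4\,\frac{1-k}{1+k}\Big),\qquad\frac{J(p,\beta p)}p\to(\sqrt\beta-1)^2.$$
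At $\beta=9$, for example, the ratio of these limits is about $1.51$.

## 5 Tightness of the bounds

Let $W(m)=2m(1-m)$, so that $\omega=W^{-2}$. For $n\ge625$, let $P_n$ be the chain on $\{1,\dots,n\}$ with
$$P_n(j,j+1)=P_n(j+1,j)=w_j=\big(W(j/n)+n^{-1/2}\big)^2,\qquad1\le j<n,$$
which stays in place with the remaining probability. Since $0<w_j<1/2$, it is well defined, irreducible and reversible, and $\pi$ is uniform. Let $\gamma_n$ be its gap.

**Theorem 5.1** *We have $\gamma_n\to0$. For every $\epsilon\in(0,1)$ and all large $n$, every nonempty proper set $A$ of states of $P_n$ satisfies*
$$R_A(\tau)\ge(1-\epsilon)\,\gamma_n\Psi(p,\tau)\qquad\text{for all }\tau\in(p,1).$$
*Moreover, for every initial distribution $\sigma$ and every $l\ge1$,*
$$\Pr[S_l\ge\tau l]\le2\,\|\sigma/\pi\|\,\exp\big(-(1-\epsilon)\gamma_n\Psi(p,\tau)\,l\big).$$

We first prove a continuous version. Its first step is the Pólya–Szegő rearrangement argument, applied to the known fact that half-lines are isoperimetric for the logistic distribution [1]. We include the details.

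**Lemma 5.2** *Let $(x,z)\in\Gamma_p$ with $x\le1$, and let $E\subset[0,1]$ have measure $p$. Every continuous piecewise linear $f\ge0$ on $[0,1]$ satisfies*
$$\int_0^1W^2f'^2\ge x\int_Ef^2-z\int_{[0,1]\setminus E}f^2 .$$

**Proof** By a small perturbation, we may assume that $f$ has no flat piece. Let $M(y)$ be the measure of $\{f>y\}$. Its inverse $f^*$ is the decreasing rearrangement of $f$.

For all but finitely many $y$ in the range of $f$, the solutions $a_i$ of $f(a_i)=y$ satisfy $|M'(y)|=\sum_i1/|f'(a_i)|$. Also, $M(y)$ is congruent modulo $1$ to a signed sum of the $a_i$. Now $W(m)$ is a concave increasing function of the distance from $m$ to the integers, and it vanishes at $0$. Hence $W(M(y))\le\sum_iW(a_i)$. By a change of variables and the Cauchy–Schwarz inequality,
$$\int_0^1W^2f'^2=\int\sum_iW(a_i)^2|f'(a_i)|\,dy\ge\int\frac{W(M(y))^2}{|M'(y)|}\,dy=\int_0^1W^2\big((f^*)'\big)^2 .$$
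Replacing $f$ by $f^*$ and $E$ by $[0,p]$ does not decrease the right side of the lemma. So we may assume that $E=[0,p]$.

By Eqs. 4 and 5, $(k+d)/x\ge(t-d)/z>0$. Define
$$\xi(m)=\frac x{k+1-2m}\quad(m\le p),\qquad\xi(m)=\frac z{t-1+2m}\quad(m>p).$$
Then $\xi$ is bounded and $\xi(p+)\ge\xi(p)$. Differentiation shows that $(W\xi)'-\xi^2$ equals $x$ on $(0,p)$ and $-z$ on $(p,1)$. Expanding $(Wf'+\xi f)^2\ge0$ gives $W^2f'^2\ge-W\xi\,(f^2)'-\xi^2f^2$. Integrate by parts on the two intervals, using $W(0)=W(1)=0$:
$$\int_0^1W^2f'^2\ge x\int_0^pf^2-z\int_p^1f^2+W(p)f(p)^2\big(\xi(p+)-\xi(p)\big).$$
The last term is nonnegative. $\Box$

**Proof of Theorem 5.1** We first bound the gap. Fix a small $a>0$, and put $f(m)=(m+a)^{-1/2}$, $u_j=f(j/n)$ and $L=\ln(1+1/a)$. As $n\to\infty$, the quantity $n^2\mathcal E(u)$ tends to $\int_0^1W^2f'^2\le L$. The variance of $u$ tends to $\int_0^1f^2-(\int_0^1f)^2\ge L-4$. The gap is at most $\mathcal E(u)$ divided by the variance. Letting $a\to0$, we obtain
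$$\limsup_{n\to\infty}n^2\gamma_n\le1.\tag{14}$$

Now let $u\ge0$ be any function on $\{1,\dots,n\}$. Identify state $j$ with the interval $((j-1)/n,\,j/n)$, so that $u$ becomes a step function and $A$ becomes a set $E$ of measure $p$. Let $f$ interpolate $u$ linearly between the midpoints of these intervals, and be constant on the two remaining half-intervals.

Between the $j$th and $(j+1)$st midpoints we have $W\le W(j/n)+1/n\le\sqrt{w_j}$ and $|u-f|\le|u_j-u_{j+1}|$. Since $\mathcal E(u)=n^{-1}\sum_jw_j(u_j-u_{j+1})^2$ and $w_j\ge1/n$,
$$\int_0^1W^2f'^2\le n^2\mathcal E(u),\qquad\int_0^1(u-f)^2\le n\,\mathcal E(u).\tag{15}$$

Take $(x,z)\in\Gamma_p$ with $x\le1$, and use the notation of Lemma 4.3 with $\delta=n^{-1/2}$. As $1/x=1/x_\delta+\delta$ and $1/z_\delta=1/z+\delta$, the Cauchy–Schwarz inequality gives, pointwise,
$$xu^2\le x_\delta f^2+\frac{(u-f)^2}\delta,\qquad z_\delta f^2\le zu^2+\frac{(u-f)^2}\delta .$$
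Integrate the first inequality over $E$ and the second over its complement. Then apply Lemma 5.2 to $(\tilde x,\tilde z)$, and use Eq. 15:
$$x\|u\|_A^2-z\|u\|_B^2\le(1+\eta)\int_0^1W^2f'^2+\frac1\delta\int_0^1(u-f)^2\le(1+\eta+\delta)\,n^2\mathcal E(u).$$
The resulting bound extends to all real $u$, because $\mathcal E(|u|)\le\mathcal E(u)$.

By Eq. 14, for all large $n$ we have $\gamma_n\le1/2$ and $(1-\epsilon)(1+\eta+\delta)n^2\gamma_n\le1$. These conditions do not involve $A$, $x$ or $z$. Under them, $(1-\epsilon)(x,z)$ is admissible for $A$. Both claims follow from Lemma 2.1 and the left half of Eq. 12, on optimizing over $(x,z)$. $\Box$

**Corollary 5.3** *For every $0<c<2$ there is a $\kappa_0>1$ with the following property. For all large $n$, every nonempty proper set $A$ of states of $P_n$ satisfies*
$$e^{-R_A(\tau)}<\alpha(p,\tau,c\gamma_n)\qquad\text{whenever }1<\kappa\le\kappa_0 .$$
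*Hence the factor $2$ in Theorem 3.1 cannot be lowered, however the set is chosen.*

**Proof** Fix $c<c_1<2$, and let $(x,z)$ be the maximizer in Eq. 11. It has $x\le1-\kappa^{-1/2}$. Since $h(0)=1/2$, we can choose $\kappa_0$, depending only on $c_1$, so that $c_1x\le1$ and $h(c_1x)\le2/c_1-1/2$. As $h(-c_1z)\le1/2$, the pair $c_1(x,z)$ then lies in $\Gamma_p$. Thus $\Psi(p,\tau)\ge c_1J(p,\tau)$.

Choose $\epsilon>0$ with $(1-\epsilon)c_1>c$. For large $n$, Theorem 5.1 and Eq. 13 give
$$R_A(\tau)\ge(1-\epsilon)c_1\gamma_nJ(p,\tau)>\frac{c\gamma_n}{1-c\gamma_n}J(p,\tau)\ge-\ln\alpha(p,\tau,c\gamma_n).\qquad\Box$$

## 6 Conclusion

For a reversible chain with gap at most $1/2$, no analysis can yield Eq. 1 for all sets with more than twice the true gap. As the gap tends to zero, the rate $\gamma\Psi$ is asymptotically achievable on all sets at once, and no chain exceeds it by a constant factor on all sets.

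Our lower bounds concern the limit $l\to\infty$ and a set determined by the chain. A particular set can behave much better; estimates tailored to specific sets of matchings are used for the permanent in [2]. We do not know whether a different choice of a set of measure at most $1/2$ removes the restriction $\kappa\le16$ in Theorem 4.2. The best replacement for the factor 2 at a fixed positive gap also remains open.
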